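# The cost of an unknown arrival rate in revenue management: Tight bounds for arbitrary reservation prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller prices $C$ units in continuous time over a finite horizon. Customers arrive as a Poisson process; their reservation-price distribution is known, and their constant arrival rate is not. Let $N\ge 2C$ be the expected number of customers. We determine, up to absolute constants, the fraction of the known-rate optimal revenue that must be lost in the worst case over distributions. If arrivals are observed, this fraction is of order $N^{-2/3}+C^{1/4}N^{-3/4}$, so there is a change of regime at $C=N^{1/3}$. The bound is attained by inserting the running maximum-likelihood estimate into the known-rate dynamic program. This requires no prior, and no condition on the distribution beyond the existence of optimal prices. No policy improves the order, even with two prices and two candidate rates. If only sales are observed, and the rate is known within a factor of two, the order is $C^{-1/2}$, however large $N$ is. The proofs rest on a distribution-free property of the dynamic program: either the optimal sale rate is close to the rate that would just exhaust the inventory, or the marginal value of a customer is locally constant up to an exponentially small error.

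**Keywords:** Applied Probability; Revenue Management; Dynamic Programming; Poisson Process; Certainty Equivalence; Minimax Loss.

## 1 Introduction

The optimal price of a perishable inventory depends on how many customers are still to come. When customers arrive as a Poisson process of known rate and have a known reservation-price distribution, the Bellman equation of Gallego and van Ryzin (1994) gives that price. Often, however, the seller learns the size of the market only while selling to it.

One line of work places a prior on the arrival rate (Aviv and Pazgal, 2005; Lin, 2006; Araman and Caldentey, 2009; Farias and Van Roy, 2010). It develops dynamic programs and heuristics, among them certainty equivalence, in which an estimate of the rate is treated as exact. The guarantees tend to need special distributions. For example, Farias and Van Roy (2010) secure one third of the optimal discounted revenue under a gamma prior and exponential reservation prices. Avramidis (2013), our starting point, finds that the Bayesian price is sensitive to the prior, and offers maximum likelihood as an alternative. He also reports experiments, with unknown purchase probabilities, in which counting arrivals improves on counting sales alone. Two questions follow. How much revenue must a seller without a prior give up? And how much of that loss is removed by counting the customers who do not buy?

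A second line of work bounds the loss when inventory and demand grow in proportion to a scale $n$. Under regularity conditions, the relative loss is of order $n^{-1/2}$ up to logarithms, both for one unknown parameter (Besbes and Zeevi, 2009) and nonparametrically (Wang, Deng and Ye, 2014); see also Ao, Jiang and Simchi-Levi (2026). In this scaling, Avramidis (2020) obtains bounds of the same order with and without arrival data. These papers compare against a deterministic relaxation. That relaxation can exceed the true optimum by a fraction of order $C^{-1/2}$, so it cannot detect smaller losses uniformly over distributions. Finer results are known for smooth, strongly concave revenue functions (Jasin, 2014; Wang and Wang, 2021) and for a fixed finite price set (Vera, Banerjee and Gurvich, 2021), in both cases with known demand. den Boer and Zwart (2015) treat parametric learning across repeated seasons. The constants in these results depend on the instance.

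We answer both questions for a known reservation-price distribution, with the exact known-rate optimum as the benchmark. Let $C$ be the inventory and $N\ge 2C$ the expected number of customers. When $N$ is known only within a factor of two, the worst-case relative loss has the following order.

| Observed | $C\le N^{1/3}$ | $N^{1/3}\le C\le N/2$ |
|---|---|---|
| Arrivals and sales | $N^{-2/3}$ | $C^{1/4}N^{-3/4}$ |
| Sales only | $C^{-1/2}$ | $C^{-1/2}$ |

The first row is the main result. It is attained by certainty equivalence with no advance knowledge of $N$. The constants are absolute, and the distribution may have atoms, gaps or heavy tails. Arrival counts thus change the order of the loss exactly when $N/C$ is unbounded, a regime that proportional scaling excludes. We know of no earlier result that gives either rate in the first row.

The exponents have an informal explanation. After $t$ customers, the remaining demand is known to within about $\delta=N/\sqrt t$. Mistiming one price change by $\delta$ costs a fraction $(\delta/N)^2=1/t$ of the revenue. By then about $Ct/N$ units have been sold, and the inventory, which fluctuates like a random walk, has crossed a given switching curve about $1+\sqrt{Ct/N}$ times. This accounting applies once $t\ge\max(N^{2/3},\sqrt{CN})$, and the earliest such $t$ gives the table. The difficulty is to show that no distribution behaves worse.

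Section 2 states the model and the theorems. Section 3 develops the properties of the dynamic program. Section 4 proves the upper bound for certainty equivalence, and Section 5 proves the lower bounds. The Appendix contains some Poisson estimates and a policy that uses sales alone.

## 2 Pricing Problem

There are $C\ge1$ units, which are worthless after time $T$. Customers arrive as a Poisson process of rate $\lambda$. A customer who is quoted price $p$ buys one unit with known probability $\bar H(p)$, independently of everything else. Prices come from a given subset of $[0,\infty)$, together with a null price at which nobody buys. A policy is any non-anticipating rule for quoting prices, possibly by lottery.

**Assumption 1** For every $v\ge0$, the maximum $R(v):=\max_p \bar H(p)(p-v)$ is attained, the null price counting as zero. Moreover, $R(0)>0$.

The maximum is attained if the price set is finite. It is also attained if the price set is closed and $\bar H(p)$ is the probability that a reservation price of finite mean is at least $p$.

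Fix a maximizer $p(v)$ and put $q(v)=\bar H(p(v))$. The function $R$ is convex with subgradient $-q(v)$. Hence $q$ is nonincreasing, and $R$ is strictly decreasing wherever it is positive.

Throughout, $K$ and $c$ denote positive absolute constants that may change from line to line. We write $f\asymp g$ for $cg\le f\le Kg$.

### 2.1 Optimal Pricing with a Known Rate

Measure time in expected arrivals. A state $(z,s)$ means that $z$ units remain and $s$ further customers are expected. The optimal revenue satisfies (Gallego and van Ryzin, 1994)

$$J_z'(s)=R\big(J_z(s)-J_{z-1}(s)\big),\qquad J_z(0)=J_0(s)=0 .$$

Put $h_0=0$ and, for $z\ge1$,

$$v_z=J_z-J_{z-1},\qquad h_z=J_z'=R(v_z),\qquad q_z=q(v_z),\qquad a_z=v_z'=h_z-h_{z-1}.$$

Thus $v_z$ is the marginal value of a unit, $h_z$ is the marginal value of a customer, and $q_z$ is the optimal sale rate.

Let $N=\lambda T$. Consider a policy with prices $p_t$, inventory $Z_t$ and expected revenue $J^\pi$. Dynkin's formula for $J_{Z_t}(N-t)$ gives the standard identity

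$$J_C(N)-J^\pi=\mathbb E\int_0^N 1_{Z_t>0}\,\big[R(v)-\bar H(p_t)(p_t-v)\big]_{v=v_{Z_t}(N-t)}\,dt .\tag{1}$$

The integrand is nonnegative, and is averaged over the lottery if one is used. The *loss* of the policy is $1-J^\pi/J_C(\lambda T)$.

### 2.2 Learning of the Arrival Rate

Let $A_t$ be the arrival count at calendar time $t$.

**Plug-in policy.** At time $t$, with $z$ units left, post the price $p\big(v_z(\hat\lambda_t(T-t))\big)$, where $\hat\lambda_t=(A_{t-}+1)/t$.

For a customer who arrives at $t$, the estimate $\hat\lambda_t$ is the maximum-likelihood estimate with that customer included. The policy needs only the known-rate program, with no state variable for learning.

**Theorem 1** Under Assumption 1, for all $C\ge1$ and $N=\lambda T\ge1$, the loss of the plug-in policy is at most
$$K\left(N^{-2/3}+\min(C,N)^{1/4}N^{-3/4}\right).$$

No Bayesian policy earns more than the known-rate optimum. The same bound therefore holds against the Bayes-optimal policy for any prior supported on $\lambda T\ge N$.

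For the converse, define the minimax loss

$$\mathcal L_A(C,N)=\sup_{\text{instances}}\ \inf_{\pi}\ \sup_{\lambda T\in[N,2N]}\Big(1-\frac{J^\pi}{J_C(\lambda T)}\Big).$$

Here an instance is a price set and a function $\bar H$ satisfying Assumption 1, and $\pi$ observes arrivals and sales. Define $\mathcal L_S(C,N)$ in the same way for policies that observe sales only.

**Theorem 2** For all $C\ge1$ and $N\ge2C$,
$$\mathcal L_A(C,N)\asymp N^{-2/3}+C^{1/4}N^{-3/4},\qquad \mathcal L_S(C,N)\asymp C^{-1/2}.$$
Each lower bound holds for an instance with two prices and two candidate rates, which depend on $C$ and $N$.

## 3 Structure of the Dynamic Program

Assumption 1 is in force from here on. The *optimal process from* $(z,s)$ is the inventory $Z_t$, $0\le t\le s$, with $Z_0=z$ and sale intensity $q_{Z_t}(s-t)$, where $q_0=0$. We write $M_t=h_{Z_t}(s-t)$.

### 3.1 A Martingale and Two Tail Bounds

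The monotonicity properties in part (a) below are classical.

**Lemma 1** (a) For $z\ge1$ we have $h_z>0$, $a_z\ge0$, and $h_z'=-q_za_z$ almost everywhere. The value $v_z(s)$ is nondecreasing in $s$ and nonincreasing in $z$; the reverse holds for $h_z(s)$ and $q_z(s)$. Also $zv_z\le J_z$, $\ sh_z(s)\le J_z(s)$, and $J_z(ks)\le kJ_z(s)$ for $k\ge1$.

(b) The process $M$ is a martingale, and for $0<\tau\le s$,
$$\tau\,q_z(s)a_z(s)\le\sqrt{z\operatorname{Var}M_\tau}.\tag{2}$$
In particular,
$$q_z(s)a_z(s)\le 2\sqrt z\,J_z(s)/s^2.\tag{3}$$

*Proof.* Proof of (a). The function $h_z$ is locally Lipschitz, and $h_z(\sigma)\ge h_z(s)-q_z(s)(v_z(\sigma)-v_z(s))$, with equality at $\sigma=s$. So $h_z'=-q_za_z$ wherever the derivative exists. With $w_z=q_za_z$ and $w_0=0$, it follows that
$$a_z'=w_{z-1}-q_za_z,\qquad a_z(0)=R(0)1_{z=1}.\tag{4}$$
By induction, $a_z(s)>0$ for $s>0$. Hence $h_z$ is positive, increasing in $z$, and decreasing in $s$. The monotonicity of $v_z$ and $q_z$ follows from that of $R$ and $q$. The last three inequalities follow from the concavity of $J$ in each argument.

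Proof of (b). Between sales, $M$ rises at rate $qa$. At a sale, which has intensity $q$, it falls by $a$. So $M$ is a martingale, and $\operatorname{Var}M_\tau=\mathbb E\int_0^\tau qa^2dt$.

Let $\pi_y(t)=\mathbb P(Z_t=y)$ and $f(t)=\sum_y\pi_y(t)w_y(s-t)$. By the product rule, the forward equation and (4),
$$df=\sum_{y=1}^z\pi_ya_y\,d_t\,q_y(s-t)+\sum_{y=1}^z\big[w_y(q_{y+1}\pi_{y+1}-q_y\pi_y)+\pi_yq_y(w_y-w_{y-1})\big]dt .$$
The second sum telescopes to zero, and the first is a nonnegative measure. Therefore
$$\tau w_z(s)\le\mathbb E\int_0^\tau qa\,dt\le\Big(\mathbb E\int_0^\tau q\,dt\Big)^{1/2}\Big(\mathbb E\int_0^\tau qa^2dt\Big)^{1/2}.$$
At most $z$ units are sold, so (2) follows. For (3), take $\tau=s/2$ and note that $0\le M_\tau\le 2J_z(s)/s$. $\Box$

We call $z/s$ the *run-out rate* of the state $(z,s)$. Put $I(x)=x-1-\log x$.

**Lemma 2** Let $u\ge0$, $\eta=R(u)>0$ and $\xi=q(u)$. For $z\ge1$ and $s>0$,
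$$\eta-h_z(s)\le\eta\,e^{-zI(\xi s/z)}\quad\text{if }\xi\le z/s,\tag{5}$$
$$h_z(s)-\eta\le u\,(z/s)\,e^{-zI(\xi s/z)}\quad\text{if }\xi\ge z/s.\tag{6}$$
Moreover, for every $\rho>0$,
$$zI(\xi s/z)\ge(\xi/\rho-1)(\rho s-z).\tag{7}$$

*Proof.* Let $\Gamma_z$ be a sum of $z$ independent unit exponentials. Put $f_z=(\eta-h_z)^+$, so that $f_0=\eta$ and $f_z(0)=0$ for $z\ge1$. Where $f_z>0$ we have $q_z\le\xi$. Hence $f_z'\le\xi(f_{z-1}-f_z)$ almost everywhere, and by induction $f_z(s)\le\eta\,\mathbb P(\Gamma_z\le\xi s)$. The Poisson Chernoff bound gives (5).

Next put $g_z=(u-v_z)^+$ and $g_0=0$, so that $g_z\ge g_{z-1}$. Where $g_z>0$,
$$-g_z'=R(v_z)-h_{z-1}\ge R(u-g_z)-R(u-g_{z-1})\ge\xi(g_z-g_{z-1}).$$
By induction, $u-v_z(s)\le u\,\mathbb P(\Gamma_z>q(u)s)$. This holds for every $u$ with $R(u)>0$.

To prove (6), we may assume $v_z(s)<u$. Every $u'\in(v_z(s),u)$ with $q(u')>\zeta$ then lies within $u\,\mathbb P(\Gamma_z>\max(\zeta,\xi)s)$ of $v_z(s)$. Consequently,
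$$h_z(s)-\eta=\int_{v_z(s)}^uq(u')\,du'\le u\int_0^\infty\mathbb P\big(\Gamma_z>\max(\zeta,\xi)s\big)\,d\zeta=\frac{uz}{s}\,\mathbb P(\Gamma_{z+1}>\xi s).$$
The last probability is that of a Poisson$(\xi s)$ variable being at most $z$, so the Chernoff bound gives (6).

Finally, the two sides of (7) differ by $zI(\xi/\rho)+zI(\rho s/z)\ge0$. $\Box$

### 3.2 A Dichotomy

The optimal sale rate can be far from the run-out rate, for instance when there are few prices. The next result shows that this happens only where $h$ is nearly constant.

For an integer $z\ge1$ and reals $r>0$, $d\ge1$, define the compact set of states
$$B(z,r,d)=\big\{(y,s):\ z/16\le y\le z,\ \ re^{-d/\sqrt z}\le y/s\le r\big\}.$$

**Proposition 1** Let $B=B(z,r,d)$, and put
$$U=r\max_B \frac{J_y(s)}{y},\qquad Y=\sqrt z\,\max_B\Big|\frac{q_y(s)}r-1\Big|,\qquad\theta=\max_Bh-\min_Bh .$$
There is an absolute constant $K_0$ such that $Y\ge K_0d$ implies $\theta\le KUe^{-cY}$.

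The argument is in the spirit of Hopf's boundary lemma. Lemma 2 shows that the martingale $M$ can hardly move in one direction. It is then unlikely to move in the other direction, and a change of measure converts this into a bound on $\theta$.

*Proof.* On $B$ we have $h\le U$ and $rv\le U$. Assume $\theta>0$. Let $P_0=(z_0,s_0)$ maximize $h$ on $B$, let $P_1=(z_1,s_1)$ minimize it, and put $r_i=z_i/s_i$. These states also maximize and minimize $q$, so one of them attains $Y$. Let $\eta=h(P_1)+\theta/2$ and $\zeta=q(R^{-1}(\eta))$, and put
$$\Lambda=\log(2U/\theta),\qquad b=\min(d,\sqrt z),\qquad D=4b\sqrt z .$$
We take $K_0\ge258$.

Each of the two cases below specifies rates $\rho$ and $\zeta'$. Let $T_1<T_2<\cdots$ be the points of a Poisson process of rate $\zeta'$, and let
$$E=\{|\rho T_j-j|<D-1\ \text{ for }1\le j\le z\}.$$
If the rate were $\rho$, Kolmogorov's inequality would give $E$ probability at least $8/9$. The relative entropy of $z$ exponentials of rate $\rho$ with respect to rate $\zeta'$ is $zI(\zeta'/\rho)$. By data processing, this is at least $\frac89\log(1/\mathbb P(E))-\log2$. Thus
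$$\mathbb P(E)\ge\tfrac14e^{-2zI(\zeta'/\rho)}.\tag{8}$$
We show in both cases that
$$\mathbb P(E)\le Ke^{\Lambda-cYb},\qquad zI(\zeta'/\rho)\le K(\Lambda+db).\tag{9}$$
Since $db\ge1$, (8) and (9) give $cYb\le K(\Lambda+db)$. For $K_0$ large this forces $\Lambda\ge cY$, which is the claim.

*Case 1: $\xi:=q(P_0)=r(1+Y/\sqrt z)$.* Put $\rho=(z_0+2D)/s_0$ and $\zeta'=\min(\zeta,\rho)$. Then $\rho\le r(1+128b/\sqrt z)\le129r$, and $\xi/\rho-1\ge cY/\sqrt z$. By (6) and (7), with $u=v(P_0)$,
$$h_y(s)\le h(P_0)+\epsilon\quad\text{whenever }\rho s-y\ge D,\qquad\text{where }\epsilon=KUe^{-cYb}.$$

Run the optimal process from $P_0$. The quantity $\rho(s_0-t)-Z_t$ starts at $2D$ and has no downward jumps. Stop when it reaches $D$ or when $M_t\le\eta$. Up to and including this time, $h(P_0)+\epsilon-M_t$ is a nonnegative martingale of mean $\epsilon$. So the probability of stopping with $M_t\le\eta$ is at most $2\epsilon/\theta$.

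Before the stop, the sale intensity is at least $\zeta'$. We may therefore couple the processes so that every $T_j$ before the stop is a sale. On $E$, for $T_{j-1}\le t<T_j$ and $j\le z_0$ (with $T_0=0$), we then have
$$\rho(s_0-t)-Z_t\ge2D-\rho t+j-1>D .$$
A stock-out sets $M$ to zero, so on $E$ the process stops with $M_t\le\eta$. This proves the first part of (9).

For the second part, let $\phi(x)=I(e^{-x^+})$. This function is convex and satisfies $\phi(2x)\le4\phi(x)$, so $\phi(x+x')\le2\phi(x)+2\phi(x')$. Also $\phi(x)\le\min(x,x^2)$ for $x\ge0$. Hence
$$zI(\zeta'/\rho)\le2z\phi\big(\log(\rho/r_1)\big)+2z\phi\big(\log(r_1/\zeta)\big).$$
The first term is at most $Kdb$, because $\log(\rho/r_1)\le129d/\sqrt z$. The second vanishes if $\zeta\ge r_1$. Otherwise (5), applied at $P_1$ and level $\eta$, gives $z_1I(\zeta/r_1)\le\Lambda$, so the second term is at most $32\Lambda$.

*Case 2: $\xi:=q(P_1)=r(1-Y/\sqrt z)$.* Here $K_0d\le Y\le\sqrt z$, so $b=d$. Put $\rho=(z_1-2D)/s_1$ and $\zeta'=\max(\zeta,\rho)$. Then
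$$r/2\le r(1-129d/\sqrt z)\le\rho\le r,\qquad 1-\xi/\rho\ge Y/(2\sqrt z).$$
By (5) and (7), $h_y(s)\ge h(P_1)-\epsilon$ whenever $y-\rho s\ge D-1$, where $\epsilon=Ue^{-cYb}$.

Run the optimal process from $P_1$. Stop when $Z_t-\rho(s_1-t)<D$ or when $M_t\ge\eta$. One of these occurs by time $s_1$, since unsold stock at the end gives $M=R(0)$. The stopped martingale $M_t-h(P_1)+\epsilon$ is nonnegative, so the probability of stopping with $M_t\ge\eta$ is at most $2\epsilon/\theta$.

Before the stop, the sale intensity is at most $\zeta'$. Couple the processes so that every sale before the stop is one of the $T_j$. On $E$, just after the $j$-th sale,
$$Z_t-\rho(s_1-t)\ge2D-j+\rho T_j>D .$$
So on $E$ the process stops with $M_t\ge\eta$, and the first part of (9) follows.

Finally, $\zeta\le q(P_0)\le2r$ and $r_0\ge r/2$, and $I(x)\asymp\log^2x$ on $[1,4]$. If $\zeta\ge r_0$, then (6), applied at $P_0$ and level $\eta$, gives $z_0I(\zeta/r_0)\le\Lambda$. In any case,
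$$zI(\zeta'/\rho)\le Kz\big[(\log^+(\zeta/r_0))^2+\log^2(r/\rho)\big]\le K(\Lambda+d^2).\qquad\Box$$

### 3.3 Sensitivity to the Remaining Demand

**Lemma 3** Let $z\ge2$, $s>0$, $r=z/s$, and
$$\mathcal N(z,s)=\{(y,\sigma):\ 2\le y\le z,\ \ \sigma\ge s/2,\ \ |y-r\sigma|\le\sqrt z/2\}.$$
There is $Y=Y(z,s)\ge1$ such that, throughout $\mathcal N(z,s)$,
$$|q_y(\sigma)-r|\le\frac{Yr}{\sqrt z},\qquad a_y(\sigma)\le Ke^{-cY}\frac{J_z(s)}{s\sqrt z}.\tag{10}$$

*Proof.* Take $B=B(z,re^{8/\sqrt z},16)$ and $Y=1+\sqrt z\max_B|q/r-1|$. If $Y_B$ denotes the quantity in Proposition 1, then $Y\le K(1+Y_B)$. On $B$ the remaining demand is at most $e^8s$, so $U\le KJ_z(s)/s$. Proposition 1, or the trivial bound $\theta\le U$ when $Y_B<16K_0$, gives
$$\theta\le Ke^{-cY}J_z(s)/s .$$

Let $(y,\sigma)\in\mathcal N(z,s)$. Then $|\log(y/(r\sigma))|\le2/\sqrt z$, $\ y\ge z/4$, and $(y-1)/y\ge e^{-2/y}\ge e^{-6/\sqrt z}$. So both $(y,\sigma)$ and $(y-1,\sigma)$ lie in $B$. This gives the first bound in (10), and also $a_y(\sigma)\le\theta$. If $Y\ge\sqrt z/8$, the second bound follows after decreasing $c$.

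Suppose $Y<\sqrt z/8$. Then $z>64$, and $|q-r|\le r/8$ on $B$. Run the optimal process from $(y,\sigma)$ for time $\tau=s/(4Y)$. The remaining demand stays at least $s/4$, so the state is in $B$ as long as $|Z_t-r(\sigma-t)|\le\sqrt z$. During that time the accumulated drift of $Z_t-r(\sigma-t)$ is at most $\sqrt z/4$ in absolute value.

To leave this band, the compensated sale count must therefore reach $\sqrt z/4$ in absolute value. It has unit jumps and predictable variation at most $z/(2Y)$. Bernstein's inequality for martingales bounds the probability by $2e^{-cY}$. Since $0\le M_t\le4J_z(s)/s$ for $t\le\tau$,
$$\operatorname{Var}M_\tau\le\theta^2+Ke^{-cY}(J_z(s)/s)^2 .$$
Now apply (2), with $q_y(\sigma)\ge7r/8$, and absorb a factor $Y$ into the exponential. $\Box$

**Lemma 4** For $z\ge1$, $s_1>0$ and $s_2=(1+x)s_1$ with $x>0$,
$$\big(v_z(s_2)-v_z(s_1)\big)\big(q_z(s_1)-q_z(s_2)\big)\le Kx\,J_z(s_2)/s_1 .$$

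*Proof.* Write the left side as $\Delta v\,\Delta q$. If $z=1$, then $a_1=h_1$ is nonincreasing, so $\Delta v\,\Delta q\le xs_1a_1(s_1)q_1(s_1)$, and (3) applies. If $z\ge2$ and $x\le1/(2\sqrt z)$, apply Lemma 3 at $(z,s_1)$.

In the remaining case, use Proposition 1 with $r=z/s_1$ and $d=2+\sqrt z\log(1+x)\le5x\sqrt z$. The set $B$ contains $(z,\sigma)$ and $(z-1,\sigma)$ for $s_1\le\sigma\le s_2$. We have $U\le KJ_z(s_2)/s_1$ and $\Delta q\le2Yr/\sqrt z$.

If $Y<K_0d$, then $\Delta q\le Kxr$, and $\Delta v\le J_z(s_2)/z$ completes the proof. Otherwise $\theta\le KUe^{-cY}$, and there are two possibilities.

- If $Y\le\sqrt z/2$, then $q\ge r/2$ on $B$. So $\Delta v\le2\theta/r$, and $\Delta v\,\Delta q\le8xY\theta$.
- If $Y>\sqrt z/2$, then $a_z\le\theta$ gives $\Delta v\le xs_1\theta$, and $\Delta v\,\Delta q\le4xY^2\theta$.

Both bounds are at most $KxU$. $\Box$

## 4 Exploitation of the Estimate

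Suppose the state is $(z,s)$ and the seller prices as if it were $(z,\hat s)$. The integrand of (1) is then
$$G_z(s,\hat s)=h_z(s)-h_z(\hat s)+q_z(\hat s)\big(v_z(s)-v_z(\hat s)\big),$$
and we set $G_0=0$. Convexity of $R$ gives
$$G_z(s,\hat s)\le|v_z(s)-v_z(\hat s)|\,|q_z(s)-q_z(\hat s)|.\tag{11}$$
Also $G_z(s,\hat s)\le h_z(s)$ when $\hat s\ge s$. Using this for $\hat s>2s$, and Lemma 4 otherwise, we obtain
$$G_z(s,\omega s)\le K\psi(\omega)\frac{J_z(s)}s,\qquad\psi(\omega):=\min(|\omega-1|,1)(1+\omega^{-2}).\tag{12}$$

This bound is linear in the estimation error. We next show that the cost, once accumulated over time, is quadratic in the error.

### 4.1 The Cost of a Bounded Error

We need three elementary facts, which are proved in the Appendix.

**Lemma 5** (a) Let $\Pi$ be a Poisson process of rate $r$, let $t_0,t_1,\ldots$ be arbitrary constants, and let $X=\#\{j\ge0:\ 0\le t_j\le\tau,\ \Pi(t_j)=j\}$. Then $\mathbb EX^2\le K(1+r\tau)$.

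(b) Let a point process on $[0,\tau]$ with finitely many types have bounded predictable intensities $\mu_i(t)$ under $\mathbb P$ and $\nu_i(t)$ under $\bar{\mathbb P}$. Suppose $\sum_i(\mu_i-\nu_i)^2/\nu_i\le\chi$, where $0/0=0$. Then every bounded functional $X$ of the process satisfies
$$|\mathbb EX-\bar{\mathbb E}X|\le(e^{\chi\tau}-1)^{1/2}(\bar{\mathbb E}X^2)^{1/2}.$$
If the $\nu_i$ are constant, the $\mu_i$ may be intensities relative to any larger filtration.

(c) A Poisson$(\mu)$ variable equals $j$ with probability at least $e^{-1-(j-\mu)^2/\mu}/\sqrt{j+1}$.

Write $s_t=N-t$ for the true remaining demand.

**Proposition 2** Consider a time window during which $s_t$ falls from $s$ to $s-\ell$, where $0<\ell\le s/4$. Let $\vartheta\le\vartheta'$ be stopping times in the window. Suppose that between them the seller posts $p(v_{Z_{t-}}(\hat s_t))$, where $\hat s_t$ is predictable and $|\hat s_t-s_t|\le\delta$ for a constant $0<\delta\le s/4$. Then
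$$\mathbb E\Big[\int_\vartheta^{\vartheta'}G_{Z_t}(s_t,\hat s_t)\,dt\ \Big|\ \mathcal F_\vartheta\Big]\le KW,\qquad W:=\frac{\delta^2}{s^2}\Big(1+\sqrt{\frac{C\ell}s}\Big)J_C(s).$$

*Proof.* We divide the time according to the inventory level.

*Levels $Z_t>(s/(8\delta))^2$.* By (12), $G\le K\delta J_C(s)/s^2\le K\delta^2\sqrt C\,J_C(s)/s^3$. The integral over a time $\ell\le s$ is at most $KW$.

*Level $Z_t=1$.* By (11), $G\le\delta a_1(s/2)\,[q_1(s_t-\delta)-q_1(s_t+\delta)]$. The bracket integrates to at most $2\delta q_1(s/2)$. By (3), the contribution is at most $KW$.

*Levels $2\le Z_t\le(s/(8\delta))^2$.* These occupy one time interval, which we cut into blocks. For a block that starts in state $(z,\sigma)$, put
$$r=z/\sigma,\qquad Y=Y(z,\sigma),\qquad\tau=\min\big(\ell,\ \sigma/(400Y^2)\big).$$
The block ends at the first of four events: time $\tau$ elapses, $|Z_t-rs_t|\ge\sqrt z/4$, $Z_t=1$, or $t=\vartheta'$. Call the second event a *deviation*.

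Since $r\delta\le\sqrt z/6$, all states $(Z_t,s_t+x)$ with $|x|\le\delta$ lie in $\mathcal N(z,\sigma)$ during the block. In particular, the sale intensity is within $Yr/\sqrt z$ of $r$. By (10) and (11),
$$G\le K\delta e^{-cY}\frac{J_C(s)}{s\sqrt z}\int_{|\xi-r|\le Yr/\sqrt z}1\{q_{Z_t}(s_t+\delta)\le\xi<q_{Z_t}(s_t-\delta)\}\,d\xi.\tag{13}$$

Fix $\xi$, and let $\sigma_y=\sup\{\sigma':q_y(\sigma')>\xi\}$. The indicator in (13) vanishes unless $|s_t-\sigma_{Z_t}|\le\delta$. The time for which this holds during the block is $\int_{-\delta}^\delta X_x\,dx$. Here $X_x$ counts those $j$ for which, at time $\sigma-\sigma_{z-j}-x$ after its start, the block is still running and has had exactly $j$ sales.

Extend the block's sale process beyond its end as a Poisson process of rate $r$. Apply Lemma 5(b), with $\nu=r$ and $\chi=Y^2/\sigma$, and then Lemma 5(a). Conditionally on the past at the start of the block, this gives $\mathbb EX_x\le K\sqrt{1+r\tau}$. By (13), the expected cost of the block is at most
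$$KYe^{-cY}W\le K(\tau/\ell)W,$$
where we used $\tau/\ell\ge c/Y^2$.

It remains to bound the sum of the nominal lengths $\tau_i$ of the blocks. Within a block, the accumulated drift of $Z_t-rs_t$ is at most $\sqrt z/400$ in absolute value, and its martingale part has variance at most $z/200$. By Doob's inequality, a deviation has conditional probability at most $1/2$.

A block without a deviation either runs its full length or is the last block. The $\tau_i$ of such blocks therefore sum to at most $2\ell$, and so $\mathbb E\sum_i\tau_i\le4\ell$. There are finitely many blocks almost surely, because $q\le1$ bounds $Y$ on the window and keeps the $\tau_i$ away from zero. Summing over the blocks completes the proof. $\Box$

### 4.2 Proof of Theorem 1

Write $J=J_C(N)$ and $m=\min(C,N)$. Posting $p(0)$ for time $m$ produces a Poisson demand $X$ of mean at most $C$. Since $\min(X,C)\ge X-X(X-1)/(2C)$, we get $J\ge mR(0)/2$. As $J_C(s)\le sR(0)$, it follows that
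$$J_C(s)\le J\min(1,2s/m),\qquad 0\le s\le N.\tag{14}$$

In our time units the arrival rate is one, and the policy uses $\hat s_t=\omega_ts_t$ with $\omega_t=(A_{t-}+1)/t$. We have $\mathbb E(\omega_t-1)^4\le Kt^{-2}$ for $t\ge1$. For all $t>0$,
$$\mathbb E\,\omega_t^{-8}\le8!\ \mathbb E\frac{t^8}{(A_t+1)\cdots(A_t+8)}\le8!\,.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\,\psi(\omega_t)^2\le K/t,\qquad t>0.\tag{15}$$

If $C\ge N$, then (1), (12), (14) and (15) bound the loss by $KN^{-1}\int_0^Nt^{-1/2}dt\le KN^{-1/2}$, as required. The theorem is trivial for $N\le8$. So assume $C\le N$ and $N\ge8$, and put
$$t_0=\tfrac12\max\big(N^{2/3},\sqrt{CN}\big),\qquad\beta=N^{-2/3}+C^{1/4}N^{-3/4}.$$
Then $1\le t_0\le N/2$. By (12) and (15), the interval $[0,t_0]$ contributes at most $KJ\sqrt{t_0}/N\le K\beta J$ to (1).

Cover $[t_0,N)$ by windows $[t_i,t_{i+1}]$ of length $\ell_i=\min(t_i,N-t_i)/4$. Fix one window. Let $s=N-t_i$, and let $\Omega$ be the supremum of $|\omega_t-1|$ on the window. Doob's inequality gives $\mathbb E\Omega^2\le K/t_i$.

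For $j\ge2$, let $\vartheta_j$ be the first time in the window at which $|\omega_t-1|>2^{-j}$, or its right end if there is none. Before $\lim_j\vartheta_j$ there is no error and no cost. Between $\vartheta_{j+1}$ and $\vartheta_j$, Proposition 2 applies with $\delta=2^{-j}s$. This interval is empty unless $\vartheta_{j+1}<t_{i+1}$, an event that implies $\Omega>2^{-j-1}$. Moreover,
$$\sum_{j\ge2}4^{-j}\,\mathbb P(\Omega>2^{-j-1})\le K\,\mathbb E\Omega^2\le K/t_i .$$
After $\vartheta_2$ we use (12). By (15) and the Cauchy–Schwarz inequality, $\mathbb E[\psi(\omega_t);\,\Omega>1/4]\le K/t_i$. Altogether, the window contributes at most
$$\frac K{t_i}\Big(1+\sqrt{\frac{C\ell_i}{N-t_i}}\Big)J_C(N-t_i).\tag{16}$$

While $t_i\le N/2$, the $t_i$ grow geometrically. The terms (16) for these windows sum to at most
$$KJ\Big(\frac1{t_0}+\sqrt{\frac{C}{Nt_0}}\Big)\le K\beta J .$$
Afterwards, $N-t_i$ decays geometrically. By (14), the remaining terms sum to at most
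$$KJ\,\frac{\sqrt C}N\Big(1+\log\frac NC\Big)\le KJ\,\frac{\sqrt C}N\Big(\frac NC\Big)^{1/4}\le K\beta J.\qquad\Box$$

## 5 Limits of Learning

### 5.1 A Two-Price Instance

Fix $C\ge1$ and $N\ge2C$, and put $\epsilon=C^{-1/2}$. The high price is $1$, with purchase probability $r$. The low price is $\frac12\big(1+\frac1{1+\epsilon}\big)$, with purchase probability $(1+\epsilon)r$. Then
$$R(v)=r\big[1-v+\epsilon(\tfrac12-v)^+\big],\qquad0\le v\le1 .$$
The low price is optimal when $v<1/2$, and the high price when $v>1/2$. Quoting the wrong one adds $r\epsilon|v-1/2|$ to the integrand of (1).

Set $v_0=1$. The derivative $v_z'$ lies between $r(v_{z-1}-v_z)$ and $(1+\epsilon)r(v_{z-1}-v_z)$. By induction,
$$\mathbb P(\Gamma_z\le rs)\le v_z(s)\le\mathbb P(\Gamma_z\le(1+\epsilon)rs).$$
Let $\sigma_z$ solve $v_z(\sigma_z)=1/2$. The median of $\Gamma_z$ lies in $(z-1/3,z)$ (Chen and Rubin, 1986). Hence
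$$\max(z/3,\ z-2\sqrt C)\le r\sigma_z\le z,\qquad1\le z\le C.\tag{17}$$
The product $r\sigma_z$ does not depend on $r$. We choose $r$ so that $\sigma_C=N$. Then $C/(3N)\le r\le C/N\le1/2$, so both purchase probabilities are at most one.

**Lemma 6** (a) If $1\le z\le C$, $r\sigma\ge C/8$ and $|r\sigma-z|\le3\sqrt C$, then $a_z(\sigma)\ge cr/\sqrt C$.

(b) Put $d_j=N-\sigma_{C-j}$. There is an absolute constant $K_1$ such that $|rd_j-j|\le K_1\sqrt j$ for $0\le j\le C/6$.

*Proof.* Proof of (a). By (4), $a_z(\sigma)/R(0)$ is the probability that a birth process, started at $1$ and with rates $q_y(t)$, makes exactly $j=z-1$ jumps by time $\sigma$. We bound this by Jensen's inequality under a bridge, a device familiar from lower bounds on transition densities (compare Fleming and Sheu, 1985).

Let $\Pi$ be a Poisson process of rate $r$, and write $q=q_{1+\Pi(t-)}(t)$. The probability equals
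$$\mathbb P(\Pi(\sigma)=j)\ \mathbb E\Big[\exp\Big(\int_0^\sigma\log\frac qr\,d\Pi-\int_0^\sigma(q-r)\,dt\Big)\ \Big|\ \Pi(\sigma)=j\Big].$$
Under the conditioning, $\Pi$ has intensity $\mu_t=(j-\Pi(t-))/(\sigma-t)$. The numerator is binomial, so $\mathbb E|\mu_t-j/\sigma|\le\sqrt{j/(\sigma(\sigma-t))}$. Since $q/r\in\{1,1+\epsilon\}$, the conditional mean of the exponent is at least
$$-\int_0^\sigma\big(\epsilon\,\mathbb E|\mu_t-r|+\epsilon^2r\big)dt\ \ge\ -\epsilon\big(|j-r\sigma|+2\sqrt j\big)-\epsilon^2r\sigma\ \ge\ -K .$$
Jensen's inequality, Lemma 5(c) and $R(0)\ge r$ give the claim.

Proof of (b). Run the optimal process from $(C,N)$ for time $j/r\le N/2$, and put $\sigma=N-j/r$. Comparison with Poisson processes of rates $r$ and $(1+\epsilon)r$ gives $\mathbb E|Z_{j/r}-(C-j)|\le K\sqrt j$. By (3) and $J_y\le C$, we have $a_y(\sigma)\le Kr/\sqrt C$ for all $y\le C$.

The martingale $M$ has mean $R(1/2)=h_{C-j}(\sigma_{C-j})$. It follows that
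$$|h_{C-j}(\sigma)-h_{C-j}(\sigma_{C-j})|\le Kr\sqrt{j/C}.$$
By (17) and part (a), $-h_{C-j}'\ge cr^2/\sqrt C$ between $\sigma$ and $\sigma_{C-j}$. Thus $r|\sigma-\sigma_{C-j}|\le K\sqrt j$. $\Box$

### 5.2 Proof of Theorem 2

The upper bound on $\mathcal L_A$ follows from Theorem 1. The upper bound on $\mathcal L_S$ is proved in the Appendix.

We prove the two lower bounds together, by Le Cam's two-point method. Put $n=N$ if arrivals are observed, and $n=C$ if they are not. It suffices to show that every policy loses at least
$$c\big(n^{-2/3}+C^{1/4}n^{-3/4}\big)\tag{18}$$
under one of the hypotheses $\lambda T=N$ and $\lambda T=N+4\delta$, for a suitable $\delta\le N/8$.

*Removing the null price.* We may assume that the policy never uses the null price while it has stock. Indeed, quote the high price instead, and conceal any resulting sale from the original policy. Each concealed sale earns $1$ and displaces at most one later sale, which earns at most $1$.

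*Ambiguous states.* Scale the horizon to $[0,N]$, so that the arrival rate is $1$ or $1+4\delta/N$. We will choose $\delta$, a time $\tau\le N/4$, and a set $\mathcal J$ of integers in $[0,C/6]$, such that $r\delta\le\sqrt C$ and
$$I_j:=[d_j+\delta,\ d_j+2\delta]\subset[0,\tau],\qquad j\in\mathcal J .$$

Suppose $t\in I_j$ and $Z_t=z=C-j$. The remaining demand is at most $\sigma_z-\delta$ under the first hypothesis, and at least $\sigma_z+\delta$ under the second. So the hypotheses call for different prices. By (17), Lemma 6(a) applies on $[\sigma_z-\delta,\sigma_z+\delta]$. The wrong price therefore costs at least $cr^2\delta/C$ per unit time.

Let $O$ be the total time spent in these states. Write $O=O_0+O_1$, where $O_i$ weights each instant by the probability of quoting the price that is wrong under hypothesis $i$. By (1), $J_C\le C$ and $r\ge C/(3N)$, the two losses sum to at least
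$$c\,\delta N^{-2}\,(\mathbb E_0O_0+\mathbb E_1O_1).\tag{19}$$

*A reference law.* Under $\bar{\mathbb P}$, let customers arrive at rate one, receive the policy's quotes, and buy with probability $r$ at either price. Under every law, let purchases continue fictitiously at the high price after a stock-out. Purchases then form a Poisson process of rate $r$ under $\bar{\mathbb P}$, whatever the policy.

Apply Lemma 5(b) to the observed events, typed by quote and outcome, conditionally on any random seed of the policy. Purchases contribute at most $Kr(\epsilon^2+\delta^2/N^2)$ to $\chi$. Non-purchases, if observed, contribute at most $K(r^2\epsilon^2+\delta^2/N^2)$. So for both hypotheses we may take
$$\chi\tau=K\frac\tau N\Big(1+\frac{n\delta^2}{N^2}\Big),\tag{20}$$
and we obtain
$$\mathbb E_0O_0+\mathbb E_1O_1\ge\bar{\mathbb E}O-2(e^{\chi\tau}-1)^{1/2}(\bar{\mathbb E}O^2)^{1/2}.\tag{21}$$

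*Large inventory.* Let $k=\lfloor\gamma C^{3/2}n^{-1/2}\rfloor\le\gamma C$, where $\gamma\le1/24$ is an absolute constant fixed below. Suppose $\sqrt k\ge4K_1+4$. Take
$$\mathcal J=\{j:\ k/2\le j\le k\},\qquad\delta=\sqrt k/r,\qquad\tau=2k/r .$$
By Lemma 6(b), each $t\in I_j$ satisfies $k/4\le rt\le2k$ and $|rt-j|\le(K_1+2)\sqrt k$. Also $2\delta\le\tau\le6\gamma N$. All the requirements on $\delta$, $\tau$ and $\mathcal J$ are therefore met.

Lemma 5(c) gives $\bar{\mathbb E}O\ge c\delta\sqrt k$. Lemma 5(a), applied with $t_j=d_j+x$ and integrated over $x\in[\delta,2\delta]$, gives $\bar{\mathbb E}O^2\le K\delta^2k$. Neither constant depends on $\gamma$. By (20),
$$\chi\tau\le K\frac kC\Big(1+\frac{nk}{C^2}\Big)\le K\gamma .$$
Fix $\gamma$ so small that the right side of (21) is at least $\bar{\mathbb E}O/2$. Then (19) is at least
$$c\,\delta^2\sqrt k/N^2\ \ge\ c\,k^{3/2}/C^2\ \ge\ c\,C^{1/4}n^{-3/4}.$$
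Since $k\ge1$ implies $C\ge n^{1/3}$, this is the larger term of (18).

*Small inventory.* If $\sqrt k<4K_1+4$, then $C\le Kn^{1/3}$. Take
$$\mathcal J=\{0\},\qquad\delta=\gamma'Nn^{-1/3},\qquad\tau=2\delta .$$
For a small absolute constant $\gamma'$, we have $\delta\le N/8$ and $r\delta\le1$. Then $O\le\delta$, $\ \bar{\mathbb E}O\ge e^{-2}\delta$, and $\chi\tau\le K\gamma'$. After decreasing $\gamma'$, (19) and (21) give a loss of at least $c\delta^2/N^2\ge cn^{-2/3}$. In this range of $C$, that is (18). $\Box$

## 6 Conclusion

For a known reservation-price distribution and $N\ge2C$, the worst-case cost of an unknown arrival rate is of order $N^{-2/3}+C^{1/4}N^{-3/4}$ when arrivals are counted. The maximum-likelihood plug-in policy attains it. Neither a prior nor a dynamic program that anticipates learning can improve this worst-case order, although either may help on particular instances. Without arrival counts, and with the rate known within a factor of two, the order is $C^{-1/2}$. Records of customers who do not buy are therefore most valuable when inventory is scarce relative to traffic.

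The results assume one product, a constant rate, known purchase probabilities and continuous repricing. The constants have not been optimized. Proposition 2 does not depend on how the estimate is formed, so it also applies to other forecasts of the remaining demand.

## Appendix

*Proof of Lemma 5.* Proof of (a). Let $p_j$ be the largest probability that a Poisson variable of mean at most $r\tau$ equals $j$. For $j\le r\tau$ we have $p_j\le K/\sqrt{j+1}$. For $j>r\tau$ the maximum occurs at mean $r\tau$, so these $p_j$ sum to at most one. Hence $\sum_jp_j\le K\sqrt{1+r\tau}$.

For $i<j$, both indices can be counted only if $t_i<t_j$. By independent increments, this has probability at most $p_ip_{j-i}$. Since $p_0=1$, we get $\mathbb EX^2\le2(\sum_jp_j)^2$.

Proof of (b). Let $L=d\mathbb P/d\bar{\mathbb P}$. By the likelihood formula for point processes (Brémaud, 1981, Chapter VI),
$$L^2=L'\exp\int_0^\tau\sum_i\frac{(\mu_i-\nu_i)^2}{\nu_i}\,dt,$$
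where $L'$ is the exponential supermartingale for the intensities $\mu_i^2/\nu_i$. So $\bar{\mathbb E}(L-1)^2\le e^{\chi\tau}-1$, and the Cauchy–Schwarz inequality gives the claim. Passing from a larger filtration to the history of the process replaces each $\mu_i$ by a conditional expectation. For constant $\nu_i$, this preserves the bound $\chi$ by convexity.

Proof of (c). For $j\ge1$, use $j!\le e\sqrt j\,(j/e)^j$ and $\mu-j+j\log(j/\mu)\le(j-\mu)^2/\mu$. The case $j=0$ is immediate. $\Box$

*Proof of the upper bound on $\mathcal L_S$.* This is a standard comparison with the deterministic relaxation, in the manner of Gallego and van Ryzin (1994) and Besbes and Zeevi (2009). Let $N'=\lambda T\in[N,2N]$.

If $q(0)\le C/(2N)$, post $p(0)$ throughout. The demand $X$ is Poisson with mean $\mu\le C$, and the loss is at most $\mathbb E(X-C)^+/\mu$. The numerator is convex in $\mu$ and vanishes at zero. So the ratio is largest at $\mu=C$, where it is at most $C^{-1/2}$.

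Now suppose $q(0)>C/(2N)$. For $0\le\xi\le q(0)$, let $\Psi(\xi)$ be the supremum of the expected revenue per customer over price lotteries with purchase probability $\xi$. This function is concave and nondecreasing, with $\Psi(0)=0$ and $\Psi(q(0))=R(0)$. Averaging the quotes of an optimal policy shows that
$$J_C(N')\le N'\Psi(\xi^*),\qquad\xi^*=\min(C/N',q(0)).$$

Scale the horizon to $[0,1]$. At time $t$, use a lottery with purchase probability $\xi_t=\min(C/\hat N_t,q(0))$ and revenue at least $(1-C^{-1/2})\Psi(\xi_t)$. Here $S_t$ is the sale count, and $\hat N_t$ is the projection of $S_{t-}/\int_0^t\xi_u\,du$ onto $[N,2N]$. For the analysis, continue this process beyond the stock-out time $\vartheta$, where $\vartheta=1$ if there is no stock-out.

Both $\xi_t$ and $\xi^*$ lie in $[C/(2N),C/N]$. The martingale $S_t-N'\int_0^t\xi_u\,du$ has variance at most $2Ct$. Hence $\mathbb E|\hat N_t-N'|\le KN/\sqrt{Ct}$, and
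$$\Delta:=\mathbb E\int_0^1|\xi_t/\xi^*-1|\,dt\le KC^{-1/2}.$$
The sale intensity is always at least $C/2$, and $N'\xi^*\le C$. Therefore
$$\tfrac C2\,\mathbb E(1-\vartheta)\le\mathbb E(S_1-C)^+\le\sqrt{2C}+C\Delta .$$
Finally, $\Psi(\xi_t)\ge\Psi(\xi^*)\min(1,\xi_t/\xi^*)$. The expected revenue is thus at least
$$(1-C^{-1/2})\,N'\Psi(\xi^*)\,(\mathbb E\vartheta-\Delta),$$
and the loss is at most $KC^{-1/2}$. $\Box$
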